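# The maximum type I error rate of non-monotone optimal conditional error functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional error function that minimizes the expected sample size of a two-stage design with conditional power based sample size recalculation is often not monotone. It has recently been proposed to monotonise it, partly to protect the type I error rate on the composite null hypothesis. We determine how large this rate can be without monotonising. We consider Z-tests with the same effect in both stages, a level $\alpha$ below half the target conditional power $cp$, and an interim estimate truncated from below at $\delta_0>0$. If the design is optimized for a non-negative effect, a prior on such effects or the maximum likelihood ratio, then its type I error rate never exceeds
$$cp\,\bigl[2\Phi\{\tfrac12\Phi^{-1}(\tfrac12+\alpha/cp)\}-1\bigr].$$
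This is below $0.0502$ for $\alpha=0.05$ and $cp=0.8$, and the bound is sharp for $1-\Phi(2)\le cp\le\Phi(2)$. There is no inflation at all once the first stage information reaches an explicit threshold. For these values of $\alpha$ and $cp$, the threshold is a thousandth of the information of a fixed size trial with power $cp$ at $\delta_0$. In contrast, with a prior that gives weight to negative effects, no futility stop and no minimum sample size, the type I error rate tends to $cp$ as the effect tends to $-\infty$. The bound and the threshold come from an exact solution of the worst case problem for conditional error functions that are monotone only for large p-values. We also prove a finite sample criterion for t-tests, under a stronger restriction on $\alpha/cp$.

## 1 Introduction

When the treatment effect is uncertain at the start of a clinical trial, the sample size can be recalculated at an interim analysis. With the method of Proschan and Hunsberger [1], the second stage is then tested at a level $A(p_1)$ that depends on the first stage p-value $p_1$. Brannath and Bauer [2] found the conditional error function (CEF) $A$ with the smallest expected sample size when the second stage is sized for a given conditional power.

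Brannath, zur Verth, Dreher and Scharpenberg [3] pointed out that this optimal CEF is frequently not monotone, and they derived the best non-increasing one. One of their reasons is logical consistency. The other is type I error control for $H_0:\delta\le0$. They prove that a CEF which increases on an interval exceeds its level for some conservative first stage p-value, and they report a rate of $0.062$ for an optimal design at level $0.05$.

In both calculations the second stage p-value is uniformly distributed. However, a negative effect that persists through the trial makes the second stage p-value conservative too, to a degree set by the sample size rule. We therefore ask: **how large can the type I error rate of an optimal, non-monotone design be in the model for which it is optimized?**

The usual validity argument cannot answer this. It bounds the conditional rejection probability by $A(p_1)$ and requires $\mathbb E[A(p_1)]\le\alpha$ throughout $H_0$; see [4] and, recently, [5]. This requirement is exactly what fails in [3]. For single-arm trials with binary data, Kunzmann and Kieser [6] checked numerically that certain optimal designs with a non-monotone CEF keep their level, and they state that they could not prove this in general. Also for binary data, Yin, Wang and Zhang [7] proved that a large family of adaptive tests has non-decreasing power. The worst case calculations in [1] and [8] concern a different problem, namely unadjusted tests at $\delta=0$. To our knowledge, no sharp bound over the composite null hypothesis has been given for non-monotone CEFs.

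We show that a second stage which has good power at a positive effect must lose its rejection probability quickly at negative effects. This compensates, completely or almost completely, for any behavior of the CEF at small and moderate p-values.

Section 2 recalls the optimal CEF. Section 3 solves the worst case problem for a general class of designs, and Section 4 applies the solution to optimal designs. Section 5 revisits the example of [3], and Section 6 treats t-tests. We close with a discussion. The theorems are proved in the appendix.

## 2 Optimal conditional error functions

We test $H_0:\delta\le0$. Until Section 6, the first stage statistic is $Z_1\sim N(\delta\sqrt{I_1},1)$ and $p_1=1-\Phi(Z_1)$. A design consists of two measurable functions, the CEF $A(p_1)\in[0,1]$ and the second stage information $I_2(p_1)\ge0$. Given $p_1$, we observe $Z_2\sim N(\delta\sqrt{I_2(p_1)},1)$ and reject if $1-\Phi(Z_2)\le A(p_1)$. The values $A=1$ and $A=0$ stand for early rejection and a futility stop. The level condition is
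$$\int_0^1A(p_1)\,dp_1=\alpha.\tag{1}$$

The density of $p_1$ is
$$l_\delta(p_1)=\exp\{-\delta\sqrt{I_1}\,\Phi^{-1}(p_1)-\delta^2I_1/2\}.\tag{2}$$
With the conditional rejection probability $B_\delta(p_1)=\Phi[\Phi^{-1}\{A(p_1)\}+\delta\sqrt{I_2(p_1)}]$, the overall rejection probability is
$$R(\delta)=\int_0^1B_\delta(p_1)\,l_\delta(p_1)\,dp_1.\tag{3}$$
We call $\sup_{\delta\le0}R(\delta)$ the *size* of the design. Under (1) it is at least $R(0)=\alpha$.

Fix a target conditional power $cp\in\,]\alpha,1[$ and write
$$b=\alpha/cp.$$
Let $\hat\delta=Z_1/\sqrt{I_1}$ be the interim estimate and $\tilde\delta=\max(\hat\delta,\delta_0)$ its truncation at some $\delta_0>0$. Consider a design that rejects early for $p_1\le\alpha_1$, stops for futility for $p_1>\alpha_0$, and has $A<cp$ in between. It reaches conditional power $cp$ at $\tilde\delta$ with
$$I_2(p_1)=\nu\{A(p_1)\}/\tilde\delta(p_1)^2,\qquad \nu(u)=\{\Phi^{-1}(cp)-\Phi^{-1}(u)\}^2.\tag{4}$$

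For a positive weight function $l$, the aim in [2] is to minimize
$$\int_{\alpha_1}^{\alpha_0}I_2(p_1)\,l(p_1)\,dp_1.\tag{5}$$
The usual weights are $l_\Delta$ for a fixed effect $\Delta$, a mixture $\int l_\Delta\,\Pi(d\Delta)$ for a prior $\Pi$, and the maximum likelihood ratio $l_{ML}=\sup_{\Delta\ge0}l_\Delta$.

By [2, Theorem 4.1] and [3, Theorem 2.1], the minimum of (5) under (1) is attained by the function that equals
$$A_{opt}(p_1)=\psi\{-e^c/Q(p_1)\},\qquad Q=l/\tilde\delta^2,\tag{6}$$
on $]\alpha_1,\alpha_0]$, provided $c$ is chosen so that (1) holds. We assume this whenever we speak of $A_{opt}$. The function $\psi:\,]-\infty,0[\,\to\,]0,cp[$ is non-decreasing and satisfies $\nu'\{\psi(x)\}=x$. For $1-\Phi(2)\le cp\le\Phi(2)$ it is continuous and onto. Since $\tilde\delta$ decreases in $p_1$ where $\hat\delta>\delta_0$, the function $A_{opt}$ can increase there.

## 3 Conditional error functions that are monotone only for large p-values

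**Definition 3.1.** For $0<p^*<1$ and $\delta_0>0$, let $\mathcal D(p^*,\delta_0)$ be the class of designs that satisfy (1) and the following two conditions.

- (D1) On $]p^*,1[$, the function $A$ is non-increasing and at most $cp$.
- (D2) $B_{\delta_0}(p_1)\ge cp$ for all $p_1>p^*$ with $A(p_1)>0$.

For $p_1\le p^*$, both the CEF and the sample size are arbitrary. Condition (D2) is preserved when sample sizes are rounded up. The first theorem bounds the type I error rate at every negative effect.

**Theorem 3.2.** *Assume Z-tests and $b<1-p^*$. For every design in $\mathcal D(p^*,\delta_0)$ and every $\delta<0$, with $\rho=1-\delta/\delta_0$,*
$$R(\delta)\le cp\cdot\max\Bigl\{\mathbb P_\delta(p^*<p_1\le p^*+b),\ \Bigl(\frac{b}{1-p^*}\Bigr)^{\rho}\,\mathbb P_\delta(p_1>p^*)\Bigr\}.\tag{7}$$

The two terms correspond to two ways of spending the whole level beyond $p^*$. The first concentrates it on an interval of length $b$, where $A=cp$ and (D2) asks for no further data. The second spreads it evenly over $]p^*,1[$, where (D2) then forces a substantial second stage.

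The second way is harmless as soon as $b$ does not exceed
$$\gamma=\mathbb P_{\delta_0}(p_1>p^*).$$
This gives the exact worst case.

**Theorem 3.3.** *Assume Z-tests and $b\le\gamma$. If $p^*\le(1-b)/2$, then every design in $\mathcal D(p^*,\delta_0)$ has size exactly $\alpha$. If $p^*>(1-b)/2$, then the supremum of the sizes in this class is*
$$cp\,\Bigl[2\Phi\Bigl\{\frac{\Phi^{-1}(p^*+b)-\Phi^{-1}(p^*)}{2}\Bigr\}-1\Bigr]>\alpha.\tag{8}$$

Neither condition of Definition 3.1 can be dropped. Without (D2), the design with $A=\alpha/(1-p^*)$ and $I_2=0$ on $]p^*,1[$ has size $\alpha/(1-p^*)$. Without the monotonicity in (D1), the size can be $cp$ or more, as Theorem 4.2 will show.

## 4 Type I error rate of optimal conditional error functions

### 4.1 Non-increasing weight functions

The estimate is truncated for $p_1>p^*=\Phi(-\delta_0\sqrt{I_1})$. On this region $A_{opt}$ inherits the monotonicity of $l$, and for this $p^*$ we have $\gamma=1/2$.

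**Theorem 4.1.** *Assume Z-tests, $\alpha<cp/2$, and the sample size rule (4) with $\tilde\delta=\max(\hat\delta,\delta_0)$. Let $l$ be non-increasing on $]\alpha_1,\alpha_0]$.*

*(a) If*
$$\delta_0\sqrt{I_1}\ \ge\ \Phi^{-1}\Bigl(\frac12+\frac{\alpha}{2\,cp}\Bigr),\tag{9}$$
*then $A_{opt}$ has size exactly $\alpha$. It then minimizes (5) among all designs of size at most $\alpha$ that have the same stopping boundaries, have $A<cp$ between them, and use (4).*

*(b) Whether or not (9) holds, the size of $A_{opt}$ is at most*
$$\alpha_{max}=cp\,\Bigl[2\Phi\Bigl\{\frac12\Phi^{-1}\Bigl(\frac12+\frac{\alpha}{cp}\Bigr)\Bigr\}-1\Bigr].\tag{10}$$

*(c) Let $1-\Phi(2)\le cp\le\Phi(2)$ and $\alpha_1=0$. Fix any $I_1>0$ and any positive non-increasing $l$ on $]0,1[$. Then the supremum of the size of $A_{opt}$ over $\delta_0$ and $\alpha_0$ equals $\alpha_{max}$.*

The assumption on $l$ holds for $l_\Delta$ with $\Delta\ge0$, for every prior on $[0,\infty[$, and for $l_{ML}$.

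By part (c), optimal designs can exceed their level. The excess is only of third order in $\alpha$, since
$$\alpha_{max}=\alpha\,\{1+\tfrac{\pi}{4}b^2+O(b^4)\}\qquad(b\to0).$$
The worst case is approached with a very small $\delta_0$ and a futility boundary just below $1/2+b$. The restriction $\alpha<cp/2$ is natural, because $\alpha_{max}$ tends to $cp$ as $\alpha$ increases to $cp/2$. Table 1 gives numerical values.

| $\alpha$ | $cp$ | $\alpha_{max}$ | Right side of (9) | Corresponding $I_1/I_{fix}$ |
|---|---|---|---|---|
| 0.05 | 0.8 | 0.050155 | 0.0784 | 0.00099 |
| 0.05 | 0.9 | 0.050122 | 0.0697 | 0.00057 |
| 0.025 | 0.8 | 0.025019 | 0.0392 | 0.00020 |
| 0.025 | 0.9 | 0.025015 | 0.0348 | 0.00012 |

*Table 1: Worst case size and threshold for exact control. Here $I_{fix}=\nu(\alpha)/\delta_0^2$ is the information of a fixed size trial with power $cp$ at $\delta_0$.*

The size statements in (a) and (b) also hold, with the same proof, when (6) is clipped at bounds that do not exceed $cp$ and are constant for $p_1>p^*$, with $c$ again chosen to meet (1). This covers the bounds induced by a minimum and a maximum second stage sample size in [3, Section 6], which are not monotone for $p_1<p^*$.

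### 4.2 Priors that allow negative effects

The assumption on $l$ matters. It fails, for example, for a normal prior when there is no futility stop.

**Theorem 4.2.** *Assume Z-tests, $\alpha_0=1$, and the sample size rule (4) with $\tilde\delta=\max(\hat\delta,\delta_0)$. Let $l=\int l_\Delta\,\Pi(d\Delta)$ for a prior with $\Pi(\Delta<0)>0$. Then $A_{opt}$ satisfies $R(\delta)\to cp$ as $\delta\to-\infty$.*

In this case the optimization saves observations after very unfavorable interim results by letting $A$ approach $cp$ and $I_2$ approach zero. For $\alpha_0=1$, $\alpha<cp/2$ and under (9), we thus have a dichotomy. The size is $\alpha$ if $\Pi(\Delta<0)=0$, and it is at least $cp$ otherwise.

A futility rule removes the problem. The derivative of $\log l$ with respect to $Z_1$ is $\sqrt{I_1}$ times the posterior mean of $\Delta$. Theorem 4.1(a) and (b) therefore apply to any prior, provided the trial stops for futility whenever the posterior mean is negative.

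### 4.3 The cost of monotonising

Monotonising a design that already has size $\alpha$ can increase (5) by an arbitrarily large factor. Let $\alpha<cp/2$, $\alpha_1=0$ and $\alpha_0=1/2$, and let $l$ be a positive non-increasing density. Every CEF satisfying (1) then has size $\alpha$, because $l_\delta\le1$ on $]0,1/2]$ for $\delta\le0$.

A non-increasing CEF satisfies $A(p_1)\le\alpha/p_1$. With $p^*=\Phi(-\delta_0\sqrt{I_1})$ and small $\delta_0$, its value of (5) is therefore at least
$$\nu(\alpha/p^*)\,l(1/2)\,(1/2-p^*)/\delta_0^2,$$
which is of order $1/\delta_0$ as $\delta_0\to0$.

Now take the CEF equal to $\alpha/(1-b)$ on $]0,(1-b)/2]$ and to $cp$ on $](1-b)/2,1/2]$, and approximate it by CEFs with values below $cp$. This shows that the unconstrained infimum of (5) is at most $I_1\,\nu\{\alpha/(1-b)\}/[\Phi^{-1}\{(1+b)/2\}]^2$, for every $\delta_0$.

## 5 Examples and comparisons

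### 5.1 Numerical example

The example in [3, Section 3] has $\alpha=0.05$, $cp=0.8$, $I_1=10$, $\delta_0=0.125$, the weight $l_{ML}$, and no early stopping. Here $\delta_0\sqrt{I_1}=0.395$, about five times the threshold in (9). The design therefore has size exactly $0.05$.

Table 2 compares the values reported in [3] with the bound (7), for which $p^*=0.3463$ and $b=0.0625$.

| $\delta$ | $\int A_{opt}\,l_\delta\,dp_1$, from [3, Table 1] | Upper bound on $R(\delta)$ |
|---|---|---|
| $0$ | 0.050 | 0.050 |
| $-0.25$ | 0.059 | 0.029 |
| $-0.5$ | 0.062 | 0.009 |

*Table 2: The middle column is the rejection probability when the effect is $\delta$ in the first stage and zero in the second. The last column applies when it is $\delta$ in both.*

### 5.2 Different effects in the two stages

The conclusion for this example does not need equal effects. Suppose the effect is $\delta<0$ in the first stage and at most $\kappa\delta$ in the second, where $\kappa>0$. The proof of Theorem 3.2 then gives (7) with $\rho=1-\kappa\delta/\delta_0$.

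The first term in the maximum is at most $b$, since $p^*\le(1-b)/2$. The logarithm of the second term is concave in $\tau=-\delta\sqrt{I_1}$. At $\tau=0$ it equals $\log b$ and has slope
$$\frac{\varphi(\delta_0\sqrt{I_1})}{1-p^*}-\frac{\kappa}{\delta_0\sqrt{I_1}}\log\frac{1-p^*}{b}\approx0.564-5.94\,\kappa,$$
where $\varphi$ is the standard normal density. The slope is negative for $\kappa\ge0.1$. So the design keeps its level if a tenth of the negative first stage effect persists in the second stage.

## 6 Extension to t-tests

Assume now normal observations with a common unknown variance, and let $\delta$ be the standardized effect. Each stage uses the one-sided t-test on its own data, and the second stage sample size is a function of $p_1$. The first stage statistic $T_1$ has $f$ degrees of freedom and non-centrality parameter $\delta\sqrt{I_1}$.

We define $l_\delta$ as the density of $p_1$ and $B_\delta(p_1)$ as the power of the second stage test at level $A(p_1)$. The definitions of $R$, $\mathcal D(p^*,\delta_0)$ and $\gamma$ are unchanged.

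**Theorem 6.1.** *Assume t-tests with $f\ge2$, and let $b\le\gamma/2$. Every design in $\mathcal D(p^*,\delta_0)$ satisfies*
$$R(\delta)\le\max\{\alpha,\ cp\cdot\mathbb P_\delta(p^*<p_1\le p^*+b)\}\qquad\text{for all }\delta<0.$$
*If $p^*\le(1-b)/2$, then its size is exactly $\alpha$.*

For the truncated estimate $\max(T_1/\sqrt{I_1},\delta_0)$ we take $p^*=\mathbb P_0(T_1>\delta_0\sqrt{I_1})$. Write $T_1=Z_1/\sqrt{Y/f}$ with $Y\sim\chi^2_f$ independent of $Z_1$. A variable with a log-concave density is at least its mean with probability at least $1/e$ [9, Lemma 5.4]. Hence
$$\gamma\ge\mathbb P_{\delta_0}(Z_1<\delta_0\sqrt{I_1})\,\mathbb P(Y\ge f)\ge\frac1{2e},$$
and $\alpha\le0.09\,cp$ is enough for the theorem to apply.

The criterion for exact control is then (9) with the $t_f$ quantile in place of the normal quantile. For $\alpha=0.05$ and $cp=0.8$ it holds for $\delta_0\sqrt{I_1}\ge0.089$, even with $f=2$.

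## 7 Summary and discussion

We have determined the worst case size of designs whose CEF is monotone only for large p-values and whose second stage is adequately powered there. For Z-tests with the truncated estimate, a non-increasing weight function and $\alpha<cp/2$, the optimal designs of [2] have size $\alpha$ under the very mild condition (9). Without that condition their size is at most (10). A serious inflation does occur for priors with negative effects when there is no futility stop.

These results do not contradict Theorem 3.2 of [3], which allows an arbitrary conservative first stage p-value together with a uniform second stage p-value. They also leave the logical argument for monotonicity untouched. A monotone CEF has the further advantage that it is valid for every choice of the second stage sample size. Our guarantee requires that, for $p_1>p^*$, the trial either stops for futility or recruits at least the sample size demanded by (D2).

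Two questions remain open. One is the worst case for smooth effect estimates, such as posterior means, for which the optimal CEF may be non-monotone also at large p-values. The other is an extension to binary data, which would complement the numerical findings of [6].

## Appendix

For $\delta<0$ we put $\tau=-\delta\sqrt{I_1}>0$ and $\rho=1-\delta/\delta_0>1$. For an interval $S$ we write $P_\delta(S)=\mathbb P_\delta(p_1\in S)$, so that $P_0(S)$ is its length $|S|$. The three lemmas below hold both for Z-tests and for t-tests with $f\ge2$.

**Lemma A.1.**

*(a) For every interval $S$, the function $\delta\mapsto P_\delta(S)$ is log-concave on $\mathbb R$. For every $p_1$, the function $\delta\mapsto B_\delta(p_1)$ is log-concave and non-decreasing.*

*(b) There is a distribution function $F$ with a log-concave density such that, for each $\delta<0$, the function $g(x)=\log l_\delta\{F(x)\}$ is convex and non-decreasing on $\{0<F<1\}$. In particular, $l_\delta$ is continuous and non-decreasing.*

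*Proof.* (a) By Prékopa's theorem [10], integrating some of the variables out of a log-concave function leaves a log-concave function.

For the Z-test, $P_\delta(S)$ is the integral of $\varphi(z-\delta\sqrt{I_1})$ over an interval of $z$-values. For the t-test, it is proportional to the integral of
$$\varphi(z-\delta\sqrt{I_1})\,\sigma^{f-1}e^{-f\sigma^2/2}$$
over a convex set $\{(z,\sigma):\sigma>0,\ u\sigma\le z\le v\sigma\}$. Both integrands are jointly log-concave in $\delta$ and the integration variables, for any $f\ge1$.

The same argument applies to $B_\delta(p_1)$, which is the probability that the second stage statistic lies in an upper half-line. Its monotonicity in $\delta$ is clear.

(b) For the Z-test take $F=\Phi$. Then $g(x)=\tau x-\tau^2/2$ by (2).

For the t-test put $W=(Z_1^2+Y)^{1/2}$ and $X=-Z_1/W$. Then $X$ is a decreasing function of $T_1$, so $p_1=F(X)$, where $F$ is the distribution function of $X$ under $\delta=0$. Its density is proportional to $(1-x^2)^{f/2-1}$ on $]-1,1[$, which is log-concave for $f\ge2$.

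Under $\delta=0$, the variables $X$ and $W$ are independent. The likelihood ratio of $(Z_1,Y)$ is $\exp(\tau WX-\tau^2/2)$. Hence $g(x)=\log\mathbb E_0[e^{\tau Wx}]-\tau^2/2$, which is convex and increasing. ∎

Since $0=\delta/\rho+(1-1/\rho)\delta_0$, every log-concave function $h$ with $h(\delta_0)>0$ satisfies
$$h(\delta)\le h(0)^\rho\,h(\delta_0)^{1-\rho}.\tag{11}$$
For a function $a:\,]p^*,1[\,\to[0,1]$ and a number $0\le m<1-p^*$, define
$$J(a)=\int_{p^*}^1a^\rho\,l_\delta\,dp_1,\qquad U(m)=P_\delta(]p^*,p^*+m]).$$
The function $U$ is convex, because $l_\delta$ is non-decreasing.

**Lemma A.2.** *Let $b<1-p^*$ and $\delta<0$. Let $H$ be convex on $[0,b]$ with $H(0)=0$ and $H(b)\ge U(b)$. Suppose that $J(a)\le H(m)$ for every non-increasing $a:\,]p^*,1[\,\to[0,1]$ with integral $m\in\,]0,b]$. Then $R(\delta)\le cp\cdot H(b)$ for every design in $\mathcal D(p^*,\delta_0)$.*

*Proof.* Put $a=A/cp$ on $]p^*,1[$, and let $m\in[0,b]$ be its integral. We have $B_\delta\le B_0=A$ everywhere. Together with (D2) and (11), this gives $B_\delta\le cp\cdot a^\rho$ on $]p^*,1[$.

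On $]0,p^*]$ we have $l_\delta\le l_\delta(p^*)$, and the integral of $A$ is $cp\,(b-m)$. Therefore
$$R(\delta)/cp\le(b-m)\,l_\delta(p^*)+H(m).$$
The right side is convex in $m$. At $m=b$ it equals $H(b)$. At $m=0$ it equals $b\,l_\delta(p^*)\le U(b)\le H(b)$. ∎

The next lemma reduces the maximization of $J$ to a family with one parameter. Its first step is the standard extreme point argument for moment problems; see e.g. [11].

**Lemma A.3.** *Let $\delta<0$, $0<m<1-p^*$ and $s=p^*+m$. For $q\in[p^*,s]$, let $a_q$ equal $1$ on $]p^*,q]$ and $\lambda_q=(s-q)/(1-q)$ on $]q,1[$. Every non-increasing $a:\,]p^*,1[\,\to[0,1]$ with integral $m$ satisfies*
$$J(a)\le\max_{p^*\le q\le s}J(a_q).$$

*Proof.* We first reduce to functions with two steps. Replace $a$ by its averages over $N$ intervals of equal length, with end points $p^*=q_0<\dots<q_N=1$. This preserves the range $[0,1]$, the monotonicity and the integral. The averages converge to $a$ almost everywhere, so by dominated convergence it suffices to treat such step functions.

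They have the form $\sum_{j=0}^N\omega_j\mathbf 1_{]p^*,q_j]}$ with
$$\omega_j\ge0,\qquad\sum_j\omega_j=1,\qquad\sum_j\omega_jq_j=s.$$
As $J$ is convex in $\omega$, its maximum over this polytope is attained at a vertex. There are two equality constraints, so at most two coordinates of a vertex are non-zero. The corresponding function is either $a_s$, or it equals $1$ on $]p^*,q]$, $(s-q)/(r-q)$ on $]q,r]$ and $0$ afterwards, for some $p^*\le q<s<r\le1$. In the latter case, $J$ has the value
$$P_\delta(]p^*,q])+(s-q)^\rho K(r),\qquad K(r)=\frac{P_\delta(]q,r])}{(r-q)^\rho}.$$

The choices $r=s$ and $r=1$ give $a_s$ and $a_q$. It remains to show that the continuous function $K$ attains its maximum over $[s,1]$ at an end point. For $r<1$,
$$(r-q)\,(\log K)'(r)=\frac1{M(r)}-\rho,\qquad M(r)=\frac1{r-q}\int_q^r\frac{l_\delta(p)}{l_\delta(r)}\,dp.$$
We show that $M$ is non-increasing. Then $K'$ can change sign only from negative to positive, which proves the claim.

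Take $F$ and $g$ from Lemma A.1(b), and put $x_r=F^{-1}(r)$. Let $D_r$ be a random variable with density proportional to $F'(x_r-d)$ for $0\le d\le x_r-x_q$. Substituting $p=F(x_r-d)$ gives
$$M(r)=\mathbb E\exp\{g(x_r-D_r)-g(x_r)\}.$$
Let $r<r'<1$. By log-concavity, $F'(x_{r'}-d)/F'(x_r-d)$ is non-decreasing in $d$, and the support of $D_{r'}$ extends further to the right. So $D_{r'}$ is stochastically larger than $D_r$. Using first that $g$ is non-decreasing and then that it is convex, we obtain
$$M(r')\le\mathbb E\exp\{g(x_{r'}-D_r)-g(x_{r'})\}\le M(r).\qquad∎$$

*Proof of Theorem 3.2.* Let $0<m\le b$. In the notation of Lemma A.3,
$$J(a_q)=P_\delta(]p^*,1[)-(1-\lambda_q^\rho)\,\Phi(y+\tau),\qquad y=\Phi^{-1}(1-q).$$
We show that both factors of the subtracted product are log-concave in $v=\log(1-q)$. Note that $y$ and $\lambda=\lambda_q=1-(1-s)e^{-v}$ increase with $v$, and that $d\lambda/dv=1-\lambda$.

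For the first factor and $\lambda>0$,
$$\frac d{dv}\log(1-\lambda^\rho)=-\frac{\rho\lambda^{\rho-1}(1-\lambda)}{1-\lambda^\rho}=-\Bigl[\int_0^1\{1+u(1/\lambda-1)\}^{\rho-1}du\Bigr]^{-1}.$$
The integral decreases in $\lambda$, so this derivative decreases in $v$.

For the second factor,
$$\frac d{dv}\log\Phi(y+\tau)=\frac{\mu(y)}{\mu(y+\tau)},\qquad\mu(y)=\frac{\Phi(y)}{\varphi(y)}=\int_0^\infty e^{yu-u^2/2}\,du.$$
The function $\mu$ is log-convex by Hölder's inequality. So this derivative is non-increasing as well.

The product is thus log-concave and continuous in $v$, and it attains its minimum at $q=s$ or at $q=p^*$. By Lemma A.3,
$$J(a)\le H(m):=\max\Bigl\{U(m),\ \Bigl(\frac m{1-p^*}\Bigr)^\rho P_\delta(]p^*,1[)\Bigr\}$$
for every non-increasing $a$ with values in $[0,1]$ and integral $m$. This $H$ satisfies the assumptions of Lemma A.2, and (7) follows. ∎

The particular value of $\rho>1$ entered only through the inequality $B_\delta\le cp\cdot a^\rho$. This justifies the modification used in Section 5.2.

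*Proof of Theorem 3.3.* We have $b\le\gamma<1-p^*$, so Theorem 3.2 applies. By (11), $P_\delta(]p^*,1[)\le(1-p^*)^\rho\gamma^{1-\rho}$. The second term in the maximum in (7) is therefore at most $b^\rho\gamma^{1-\rho}\le b$.

The first term is the probability that an $N(\tau,1)$ variable lies between $\Phi^{-1}(p^*)$ and $\Phi^{-1}(p^*+b)$. It equals $b$ at $\tau=0$. It increases strictly in $\tau$ up to the midpoint of this interval and decreases afterwards.

If $p^*\le(1-b)/2$, the midpoint is not positive. Hence $R(\delta)\le cp\cdot b=\alpha$ for all $\delta<0$.

Otherwise the midpoint is positive. Taking $\tau$ equal to it shows that (8) is an upper bound for the size and that it exceeds $\alpha$. To approach this bound, let $\lambda<1$ be close to $1$. Put $A=\lambda\,cp$ and $I_2=\nu(\lambda\,cp)/\delta_0^2$ on $]p^*,p^*+b/\lambda]$, and $A=0$ elsewhere. This design belongs to $\mathcal D(p^*,\delta_0)$. As $\lambda\to1$ we have $I_2\to0$, and so $R(\delta)\to cp\cdot U(b)$ for every fixed $\delta<0$. ∎

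*Proof of Theorem 4.1.* Put $p^*=\Phi(-\delta_0\sqrt{I_1})<1/2$. For $p_1>p^*$ in the continuation region, $Q=l/\delta_0^2$. There $A_{opt}$ is non-increasing and below $cp$, and $B_{\delta_0}=cp$.

If $\alpha_1>p^*$, then $A_{opt}$ is non-increasing on all of $]0,1[$. Chebyshev's integral inequality then gives $R(\delta)\le\int A_{opt}\,l_\delta\,dp_1\le\alpha$ for $\delta<0$. If $\alpha_1\le p^*$, the design belongs to $\mathcal D(p^*,\delta_0)$, and Theorem 3.3 applies because $\gamma=1/2>b$.

(a) Condition (9) is equivalent to $p^*\le(1-b)/2$, so the size is $\alpha$. A competitor of size at most $\alpha$ has $\int A\,dp_1\le\alpha$. Replace $A$ on the continuation region by $A+\varepsilon(cp-A)$, with $\varepsilon\in[0,1[$ chosen so that (1) holds. This does not increase (5). The optimality of $A_{opt}$ under (1) now gives the claim.

(b) The expression in (8) equals $\alpha$ at $p^*=(1-b)/2$ and $\alpha_{max}$ at $p^*=1/2$. In between it is non-decreasing, because there $|\Phi^{-1}(p^*)|\le\Phi^{-1}(p^*+b)$ and hence
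$$\frac d{dp^*}\{\Phi^{-1}(p^*+b)-\Phi^{-1}(p^*)\}=\frac1{\varphi\{\Phi^{-1}(p^*+b)\}}-\frac1{\varphi\{\Phi^{-1}(p^*)\}}\ge0.$$

(c) Put $w=\Phi^{-1}(cp)-\Phi^{-1}(A_{opt})$ on the continuation region. The equation $\nu'(A_{opt})=-e^c/Q$ reads $2w/\varphi\{\Phi^{-1}(A_{opt})\}=e^c/Q$. For any $cp$ and any $l$, it implies
$$0<w\le e^c\,\tilde\delta^2/l.\tag{12}$$

Fix $0<b'<b$ and let $\alpha_0=1/2+b'$. The integral of (6) over $]0,\alpha_0]$ is continuous in $c$, with limits $cp\,\alpha_0>\alpha$ and $0$. So for each $\delta_0$ there is a constant $c$ for which (1) holds. Since $\tilde\delta\ge\hat\delta>0$ on $]0,1/2[$, this constant satisfies
$$\alpha-cp\,b'\le\int_0^{1/2}\psi\{-e^c\hat\delta(p_1)^2/l(p_1)\}\,dp_1.$$
The left side is positive. The right side, as a function of $c$, does not involve $\delta_0$ and tends to $0$ as $c\to\infty$. Hence $c\le\bar c$ for some $\bar c$ that does not depend on $\delta_0$.

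On $]1/2,\alpha_0]$, inequality (12) now gives
$$\sqrt{I_2}=w/\delta_0\le e^{\bar c}\delta_0/l(\alpha_0).$$
So $w$ and $I_2$ tend to zero uniformly on this interval as $\delta_0\to0$. For fixed $\delta$, it follows that $B_\delta\to cp$ there. Choosing $\delta$ with $\tau=\Phi^{-1}(1/2+b')/2$, we obtain
$$\liminf_{\delta_0\to0}R(\delta)\ge cp\cdot P_\delta(]1/2,\alpha_0])=cp\,\bigl[2\Phi\{\tfrac12\Phi^{-1}(\tfrac12+b')\}-1\bigr].$$
Letting $b'$ increase to $b$ and using (b) completes the proof. ∎

*Proof of Theorem 4.2.* Choose $0<\eta<\eta'$ such that the event $-\eta'\le\Delta\sqrt{I_1}\le-\eta$ has positive prior probability. By (2), there is a constant $C>0$ with $l\ge Ce^{\eta|Z_1|}$ whenever $Z_1<0$.

The event $Z_1\le-\tau/2$ has probability $\Phi(\tau/2)$, which tends to $1$ as $\delta\to-\infty$. For large $\tau$ it lies in the continuation region. On this event $\tilde\delta=\delta_0$, so that $B_\delta=\Phi\{\Phi^{-1}(cp)-\rho w\}$. By (12),
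$$0<\rho w\le\Bigl(1+\frac{\tau}{\delta_0\sqrt{I_1}}\Bigr)\frac{e^c\delta_0^2}{C}\,e^{-\eta\tau/2}\longrightarrow0.$$
Hence $R(\delta)\to cp$. ∎

*Proof of Theorem 6.1.* We have $b<\gamma\le1-p^*$. Let $0<m\le b$. We claim that every function $a_q$ of Lemma A.3 satisfies
$$J(a_q)\le\max\{m,U(m)\}.\tag{13}$$
Write $S_1=\,]p^*,q]$, $S_2=\,]q,1[$, $S=S_1\cup S_2$ and $\lambda=\lambda_q$, so that $|S_1|+\lambda|S_2|=m$. Since $P_{\delta_0}(S)=\gamma\ge2m$, at least one of $S_1$ and $S_2$ has probability at least $m$ under $\delta_0$.

Suppose first that $P_{\delta_0}(S_2)\ge m$. By (11) and $\lambda|S_2|\le m$,
$$\lambda^\rho P_\delta(S_2)\le(\lambda|S_2|)^\rho m^{1-\rho}\le\lambda|S_2|.$$
Thus $J(a_q)\le U(|S_1|)+m-|S_1|$. The right side is convex in $|S_1|\in[0,m]$, with the values $m$ and $U(m)$ at the end points. This gives (13).

Suppose next that $P_{\delta_0}(S_1)\ge m$, so that also $P_{\delta_0}(S)\ge m$. Apply Minkowski's inequality to $a_q=(1-\lambda)\mathbf 1_{S_1}+\lambda\mathbf 1_S$, and then use (11):
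$$J(a_q)^{1/\rho}\le(1-\lambda)P_\delta(S_1)^{1/\rho}+\lambda P_\delta(S)^{1/\rho}\le m^{1/\rho-1}\{(1-\lambda)|S_1|+\lambda|S|\}=m^{1/\rho}.$$
This again gives (13).

Lemmas A.3 and A.2, with $H(m)=\max\{m,U(m)\}$, now yield the stated bound on $R(\delta)$.

Finally, let $p^*\le(1-b)/2$. As $l_\delta$ is non-decreasing, $U(b)\le P_\delta(S_0)$ for $S_0=\,](1-b)/2,(1+b)/2]$. The event $p_1\in S_0$ says that $T_1$ lies in an interval symmetric about zero. So $P_\delta(S_0)$ is even in $\delta$, and it is log-concave by Lemma A.1. It is therefore at most $P_0(S_0)=b$. Hence $R(\delta)\le\alpha$ for all $\delta<0$. ∎
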